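# Noise Dimension of the Fisher Neural Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher neural sampler of Hu et al. (2018) maps $m$-dimensional noise to a target on $\mathbb R^d$ and is trained against an $L_2$-penalized Stein discriminator. We determine how large $m$ must be. For uniform noise the answer is $d+2$. With fewer coordinates, every Lipschitz generator has infinite loss. With $d+2$, ReLU generators approximate every smooth positive target in Fisher divergence. Bounding the discriminator does not remove the obstruction. For generators with a fixed Lipschitz bound and $K$-Lipschitz discriminators, the value of the game has exact order $K^{1/(d+1)}$ when $m=d$ and $(\log K)^{2/(d+1)}$ when $m=d+1$. In both cases, if $d\ge2$, the optimal generators collapse to atomic distributions as $K\to\infty$, whatever the target. Smooth generators need more noise: almost every sufficiently wide tanh network has finite loss if and only if $m\ge d+4$.

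## 1 Introduction

Drawing samples from an un-normalized density $q$ on $\mathbb R^d$ is a basic task in Bayesian computation. A neural sampler does this by training a network $G$ so that $G(z)$ is approximately distributed as $q$, where $z$ is simple noise. Hu et al. (2018) proposed the Fisher neural sampler (Fisher-NS), which trains $G$ against a Stein discriminator with an $L_2$ penalty. They showed that the optimal discriminator turns the loss into the Fisher divergence.

Unlike a normalizing flow, Fisher-NS leaves the noise dimension $m$ free, and its authors count this as an advantage. Approximation theory seems to agree. One coordinate suffices in Wasserstein distance, and the known obstruction for $f$-divergences concerns only $m<d$ (Yang et al., 2022).

However, the optimal discriminator exists only if the generated distribution has a square-integrable score. A network creates edges, creases and folds in that distribution, and spare noise coordinates are what smooth them out. We therefore ask how many noise coordinates the Fisher-NS game needs, and what the game selects when it has too few.

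We study both settings of Hu et al.: uniform noise with a clipped generator, which they suggest in their continuity analysis, and Gaussian noise with a tanh generator, which they use in experiments. Our results are the following.

- With uniform noise, **two extra coordinates** are necessary and sufficient. If $m\le d+1$, no Lipschitz generator has finite loss. If $m\ge d+2$, almost every leaky-ReLU network has finite loss, and ReLU networks are universal in Fisher divergence.
- Below the threshold, **a stronger discriminator forces collapse** when $d\ge2$. We find the exact growth rate of the min-max value and show that all near-optimal generators concentrate on points.
- Smooth generators need **four extra coordinates** for the loss to be finite almost everywhere in weight space. This holds for Gaussian, uniform and spherical noise.

Section 2 fixes notation. Sections 3 and 4 treat Lipschitz and smooth generators. Section 5 discusses earlier work and Section 6 gives explicit examples. All proofs are in the supplementary material.

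## 2 Background

**Target and generator.** The target $q$ is a positive $C^2$ probability density with score $S_q=\nabla\log q$. The law of $G(z)$ is denoted by $p_G$. All our generators are bounded on the noise space, so $p_G$ has compact support. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|_\infty$ for the maximum norm. A network has the form $G(z)=AH(z)+b$, where $H$ consists of $D\ge1$ fully connected hidden layers of widths $N_1,\dots,N_D$. "Almost all weights" refers to Lebesgue measure on weights and biases.

**The Fisher-NS loss.** For a compactly supported law $p$, define

$$
\mathrm F_K(p\,\|\,q)=\sup_{f\in C^1(\mathbb R^d;\mathbb R^d),\ \mathrm{Lip}(f)\le K}\ \mathbb E_p\big[2S_q\cdot f+2\,\mathrm{div}f-|f|^2\big],
\qquad \mathrm F=\sup_{K>0}\mathrm F_K .
$$

This is twice the objective of Hu et al. with penalty parameter $1/2$. Other values of the parameter only rescale the loss and $K$. The quantity $\mathrm F$ is the loss of their ideal training scheme, and $\mathrm F_K$ models a discriminator with controlled gradient. Tanh discriminators of unrestricted width give the same $\mathrm F$, because they are $C^1$-dense on compact sets (Hornik, 1991). We write $I_K(p)$ and $I(p)$ for the same suprema with $S_q$ replaced by $0$.

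**Fisher divergence.** This variational definition goes back to Huber (1981). If $\mathrm F<\infty$, the Riesz representation theorem shows that the distributional gradient of $p$ equals $S_p\,p$ for some $S_p\in L_2(p)$. In particular, $p$ has a density. Conversely, whenever such a weak score exists,

$$
\mathrm F(p\,\|\,q)=\mathbb E_p|S_p-S_q|^2,\qquad I(p)=\mathbb E_p|S_p|^2 .
$$

## 3 Lipschitz generators

In this section $z$ is uniform on $Q=[-1,1]^m$.

### 3.1 The threshold

**Theorem 1.**

1. *If $m\le d+1$, then $\mathrm F(p_G\|q)=\infty$ for every Lipschitz map $G:Q\to\mathbb R^d$.*
2. *If $m\ge d+2$, a leaky-ReLU network with $m\le N_1\le\dots\le N_D$ has $\mathrm F(p_G\|q)<\infty$ for almost all weights.*
3. *If $m\ge d+2$, there are ReLU networks $G_n$ such that $\mathrm F(p_{G_n}\|q)\to0$ and $p_{G_n}\to q$ in total variation.*

The number $d+2$ comes from a count at the edge of the support. At scale $r$ we can place at least of order $r^{1-d}$ disjoint balls along the edge. A Lipschitz generator puts mass at least of order $r^m$ in each of them, and a discriminator can earn $r^{-2}$ per unit of that mass. Scale $r$ thus contributes $r^{m-d-1}$. We construct one discriminator that collects these contributions at all dyadic scales, however irregular the edge is. The sum diverges exactly when $m\le d+1$.

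For part 3, the first $d$ coordinates generate a histogram. The other two are added to the output along two fixed directions, which turns the histogram into a $C^1$ spline.

### 3.2 Bounded discriminators and collapse

Fix $L>0$. Let $\mathcal G_L$ be the class of maps $G:Q\to\mathbb R^d$ with $\mathrm{Lip}(G)\le L$ and $\sup|G|\le L$. The value of the game is

$$
V_K=\inf_{G\in\mathcal G_L}\mathrm F_K(p_G\,\|\,q).
$$

Set $\tau_K=\sqrt K$ if $m=d$ and $\tau_K=\log K$ if $m=d+1$. In both cases put $\rho_K=\tau_K^{-1/(d+1)}$.

**Theorem 2.** *The following statements hold for $\mathcal G_L$, and also when $\mathcal G_L$ is replaced by the set of ReLU networks that it contains.*

1. *If $m\in\{d,d+1\}$, there are $c,C>0$ such that, for all large $K$,*
$$c\,\tau_K^{2/(d+1)}\le V_K\le C\,\tau_K^{2/(d+1)} .$$
2. *Let $m\in\{d,d+1\}$ and $d\ge2$. Let $p_K$ be the law of any generator in the class with $\mathrm F_K(p_K\|q)\le\Lambda V_K$, where $\Lambda$ is fixed. Then $|\operatorname{supp}p_K|\le C\rho_K^d$ for large $K$. For each $\eta\in(0,1)$ and all large $K$, mass at least $1-\eta$ lies in at most $C\eta^{-d}$ balls of radius $\rho_K$. Consequently $\mathrm{TV}(p_K,q)\to1$, and every weak limit point of $(p_K)$ is purely atomic.*
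3. *If $m\ge d+2$, then $V_K\le V:=\inf_{G\in\mathcal G_L}\mathrm F(p_G\|q)<\infty$, and $V\to0$ as $L\to\infty$. If $\mathrm F_K(p_K\|q)\le V_K+o(1)$, every weak limit point $p$ of $(p_K)$ has a density and satisfies $\mathrm F(p\|q)\le V$.*

The edge acts like a surface tension of strength $\tau_K$. A support of radius $\rho$ costs $\tau_K\rho^{d-1}$ at its edge and $\rho^{-2}$ in its interior. These costs balance at $\rho=\rho_K$, and the target is negligible at that scale.

**Remark.** The theorem concerns global near-minimizers of the population loss, with $L$ fixed and $K\to\infty$. It makes no claim about the path of gradient training. The constants depend on $L$, and for $m=d+1$ the collapse is only logarithmically fast.

## 4 Smooth generators

Gaussian noise has no edge, so Theorem 1 does not apply to it. A smooth generator can still create an edge by folding the noise space. A fold is quadratic and accumulates more mass than a crease, so more noise is needed to smooth it.

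**Theorem 3.** *Let the noise be standard Gaussian on $\mathbb R^m$, uniform on $Q$, or uniform on the sphere $\mathbb S^m\subset\mathbb R^{m+1}$. Consider a tanh network with $2m\le N_1\le\dots\le N_D$.*

1. *If $m\ge d+4$, then $\mathrm F(p_G\|q)<\infty$ for almost all weights.*
2. *If $m\le d+3$, then $\mathrm F(p_G\|q)=\infty$ on a nonempty open set of weights. For spherical noise, it is infinite for every $C^2$ map $G:\mathbb S^m\to\mathbb R^d$.*

**Remark.** For Gaussian and uniform noise, part 2 does not exclude particular generators with finite loss. It says that the architecture alone cannot guarantee finiteness, even almost surely.

## 5 Related work

The penalized Stein objective of Hu et al. (2018) was later used for model evaluation and training by Grathwohl et al. (2020). Repasky et al. (2022) analyze the training of its discriminator. Luo et al. (2023) train implicit samplers by minimizing the Fisher divergence with a score network. Luo and Deng (2024) stabilize this approach by adding Gaussian noise to the output, which ensures a score at the price of $d$ further noise coordinates. By Theorem 1, two further coordinates suffice in every dimension.

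On the approximation side, Lu and Lu (2020) prove universality in Wasserstein distance, maximum mean discrepancy and kernelized Stein discrepancy. Bailey and Telgarsky (2018), Perekrestenko et al. (2020) and Yang et al. (2022) show that low-dimensional noise is enough in Wasserstein distance. The closest negative results are those of Arjovsky and Bottou (2017) and Yang et al. (2022), which rest on the generated law being singular when $m<d$. Our obstruction applies to laws with densities, and it is matched by a universality theorem. We are not aware of earlier versions of the thresholds for general generators, or of the rates and collapse in Theorem 2.

A special case of the threshold is known. Bobkov et al. (2014) observe that a sum of two uniform variables has infinite Fisher information, while a sum of three has finite information. This is the case of linear generators with $d=1$.

Several of our tools are borrowed. The edge discriminator is a multiscale form of the vector-field proof of Hardy's inequality; see Hajłasz (1999) for Hardy inequalities on rough domains. The balance in Theorem 2 resembles eigenvalue optimization under a perimeter constraint (De Philippis and Velichkov, 2014). Theorem 3(1) uses Malliavin integration by parts, which Nourdin and Nualart (2016) also use to bound Fisher information through negative moments. We combine it with the standard net argument for the smallest singular value of a random matrix.

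## 6 Examples

**Projecting a cube.** Let $m=d+1$ and $G(z)_i=(z_i-z_{d+1})/2$. Integrating out $z_{d+1}$ gives the density

$$
(1-N(x))_+,\qquad N(x)=\max(0,x_1,\dots,x_d)-\min(0,x_1,\dots,x_d), \tag{1}
$$

where $N$ is a norm. This density is Lipschitz. It vanishes only linearly at the edge, so its Fisher information diverges logarithmically.

**Projecting a sphere.** For $m\ge d$, the first $d$ coordinates of a uniform point on $\mathbb S^m$ have density proportional to $(1-|x|^2)^{(m-d-1)/2}$ on the unit ball. A beta integral gives

$$
I=\frac{d(m-1)(m-d-1)}{m-d-3}\qquad(m\ge d+4).
$$

For $m=d+1$ the density is constant and its pointwise score is zero. The loss is still infinite, because the discriminator detects the jump at the edge.

## 7 Conclusion

The noise dimension decides whether the ideal Fisher-NS loss is finite. With uniform noise, piecewise linear generators need $d+2$ coordinates. Tanh generators need $d+4$ for finiteness at almost all weights. With uniform noise, a fixed Lipschitz bound and the natural choice $m=d\ge2$, strengthening the discriminator drives the optimal sampler to an atomic law. Two more noise coordinates remove this effect.

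---

# Supplementary Materials

Throughout, $p$ is a probability measure with compact support $\Omega$. For $K\ge1$ we put $\delta=K^{-1/2}$, write $\Omega_\delta$ for the closed $\delta$-neighbourhood of $\Omega$, and set $v=|\Omega_\delta|$. The open ball is $B(x,r)$, and $r_j=2^{-j}$ for $j\ge0$. Positive constants $c,C$ may change from line to line and never depend on $K$.

## S.1 Bounds on the loss

**Lemma 1.**

- (a) *If $|S_q|\le\bar S$ on $\Omega$, then $\frac12I_K-\bar S^2\le\mathrm F_K\le2I_K+2\bar S^2$.*
- (b) *$I_K$ is convex in $p$, and $I_K(\mathrm{Law}(tX))=t^{-2}I_{Kt^2}(\mathrm{Law}(X))$ for $t>0$.*
- (c) *If $p$ is a density and $u$ is Lipschitz with $u^2\le p$, then $I_K(p)\le4\int|\nabla u|^2+2dK\int(p-u^2)$.*
- (d) *Surjective linear maps preserve finiteness of $I$.*
- (e) *On laws supported in a fixed ball, $I_K$ is continuous in total variation.*
- (f) *If $p$ is a $C^1$ density on $\mathbb R^d$ with Lipschitz gradient, then $|\nabla p|^2\le2\,\mathrm{Lip}(\nabla p)\,p$. Hence $I(p)<\infty$.*

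*Proof.* (a) Use $-|f|^2-\bar S^2\le2S_q\cdot f\le\frac12|f|^2+2\bar S^2$. Substitute $f=g/2$ for the lower bound and $f=2g$ for the upper bound.

(b) $I_K$ is a supremum of linear functionals. For the scaling, substitute $f(x)=t^{-1}g(x/t)$.

(c) Integration by parts gives $\int(2\,\mathrm{div}f-|f|^2)u^2=\int(-4u\nabla u\cdot f-u^2|f|^2)\le4\int|\nabla u|^2$. On the remaining mass, use $\mathrm{div}f\le dK$.

(d) Let $A^+$ be a right inverse of $A$. The field $A^+f(Ax)$ has divergence $(\mathrm{div}f)(Ax)$ and norm at most $C|f(Ax)|$. Now use that $I(p)<\infty$ is equivalent to a bound $|\mathbb E_p\,\mathrm{div}f|\le C\|f\|_{L_2(p)}$.

(e) Let the ball have diameter $R$. If $|f|\ge KR+\sqrt{2dK}$ at some point of the ball, the integrand is nonpositive on the whole ball. So the supremum can be restricted to uniformly bounded integrands.

(f) This is Glaeser's inequality. With $M=\mathrm{Lip}(\nabla p)$, Taylor's formula gives $0\le p(x-\nabla p(x)/M)\le p(x)-|\nabla p(x)|^2/(2M)$. ∎

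**Lemma 2 (edge discriminator).** *For each $j$ with $r_j\ge\delta$, let $Y_j$ be a finite $8r_j$-separated set of points at distance at least $2r_j$ from $\Omega$. Then, with $c$ depending only on $d$,*

$$
I_K(p)\ge c\sum_{j:\,r_j\ge\delta}r_j^{-2}\sum_{y\in Y_j}p\big(B(y,3r_j)\big).
$$

*Proof.* Fix a $C^1$ field $\psi$ with $\psi(x)=-(4-|x|)_+^2\,x/|x|^d$ for $|x|\ge2$. In that region,

$$
\mathrm{div}\,\psi=2(4-|x|)_+|x|^{1-d},\qquad|\psi|\le\mathrm{div}\,\psi,\qquad|\psi|\le4 .
$$

Moreover, $\mathrm{div}\,\psi\ge2\cdot3^{1-d}$ for $2\le|x|\le3$.

Put $f_j(x)=r_j^{-1}\sum_{y\in Y_j}\psi((x-y)/r_j)$. The balls $B(y,4r_j)$ are disjoint. Hence on $\Omega$ we have $|f_j|\le r_j\,\mathrm{div}f_j$ and $|f_j|\le4/r_j$. Since $\sum_{i\le j}4/r_i\le8/r_j$, it follows that on $\Omega$

$$
\Big|\sum_jf_j\Big|^2\le2\sum_j|f_j|\sum_{i\le j}|f_i|\le16\sum_j\mathrm{div}f_j .
$$

Let $f=\epsilon\sum_jf_j$. Its Lipschitz constant is at most $\epsilon\,\mathrm{Lip}(\psi)\sum_jr_j^{-2}\le\frac43\epsilon\,\mathrm{Lip}(\psi)K$. Choose $\epsilon\le1/16$, depending only on $d$, so that this is at most $K$. On $\Omega$ we then have $2\,\mathrm{div}f-|f|^2\ge\epsilon\sum_j\mathrm{div}f_j$. Integrating against $p$ proves the lemma. ∎

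**Lemma 3 (cost of a large support).** *If $z$ is uniform on $Q$ and $G$ is $L$-Lipschitz, then*

$$
I_K(p_G)\ge c\,v^{(d-1)/d}\sum_{j:\,r_j\ge\delta}r_j^{\,m-d-1},\qquad c=c(d,m,L).
$$

*Proof.* Here $\Omega=G(Q)$. For $x=G(z)$, the preimage of $B(x,r)$ contains $Q\cap B(z,r/L)$. Therefore $p_G(B(x,r))\ge cr^m$ for all $x\in\Omega$ and $r\le1$.

By the Loomis–Whitney inequality, the projection of $\Omega_\delta$ along some coordinate axis has $(d-1)$-dimensional measure at least $v^{(d-1)/d}$. Fix $r=r_j\ge\delta$. A maximal $8r$-separated subset of this projection has at least $cv^{(d-1)/d}r^{1-d}$ points. For $d=1$ it is a single point.

The line above each of these points meets $\Omega_\delta$. By continuity, it contains a point $y$ at distance exactly $2r$ from $\Omega$. Choose one such $y$ per line to form $Y_j$. If $x\in\Omega$ is nearest to $y$, then $B(y,3r)\supset B(x,r)$. Now apply Lemma 2. ∎

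**Lemma 4 (cost of a small support).** *For $\ell\ge\delta$, let $\theta_\ell(x)=|B(x,\ell)\cap\Omega_\delta|/|B(x,\ell)|$. Then, with constants depending only on $d$,*

$$
p(\theta_\ell\le1/2)\le C\ell\sqrt{I_K(p)},\qquad I_K(p)\ge c\,v^{-2/d}.
$$

*Proof.* Take a smooth $\chi$ with $1_\Omega\le\chi\le1_{\Omega_\delta}$ and $\mathrm{Lip}(\chi)\le C/\delta$. With $Y$ uniform on $B(0,\ell)$, define

$$
g(x)=-\mathbb E\int_0^1\chi(x+tY)\,Y\,dt .
$$

Then $|g|\le\ell$, $\mathrm{Lip}(g)\le C\ell/\delta$, and $\mathrm{div}\,g(x)=\chi(x)-\mathbb E\chi(x+Y)$. On $\Omega$ this divergence lies in $[1-\theta_\ell,1]$. So $\alpha:=\mathbb E_p\,\mathrm{div}\,g$ satisfies $\frac12p(\theta_\ell\le1/2)\le\alpha\le1$.

Put $f=\epsilon\alpha\ell^{-2}g$. For a small $\epsilon=\epsilon(d)\le1$ we have $\mathrm{Lip}(f)\le C\epsilon/(\ell\delta)\le K$. Thus $I_K\ge(2\epsilon-\epsilon^2)\alpha^2\ell^{-2}$, which gives the first claim.

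For the second claim, choose $\ell$ with $|B(0,\ell)|=2v$. Then $\ell\ge\delta$, and $\theta_\ell\le1/2$ everywhere. ∎

## S.2 Proof of Theorem 1

We use four published facts.

- **(A)** (Micchelli, 1980.) Let $m>d$, and let $x_0,\dots,x_m\in\mathbb R^d$ be such that every $d+1$ of them are affinely independent. If $t$ is uniform on the standard $m$-simplex, the density of $\sum_it_ix_i$ is a piecewise polynomial in $C^{m-d-1}(\mathbb R^d)$.
- **(B)** (de Boor et al., 1993, Chapter I.) Let $U$ be uniform on $[-\frac12,\frac12]^n$. Suppose the columns of $\Xi\in\mathbb R^{d\times n}$ still span $\mathbb R^d$ after any two are removed. Then the density of $\Xi U$ is a piecewise polynomial in $C^1(\mathbb R^d)$.
- **(C)** (Kuperberg, 1996, Theorem 3, applied to a cube.) Suppose two probability densities on a cube are positive and constant on each simplex of a triangulation. Then a piecewise linear homeomorphism of the cube carries one to the other.
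- **(D)** (Arora et al., 2018.) Every continuous piecewise linear map $\mathbb R^m\to\mathbb R^d$ with finitely many pieces is a ReLU network.

The densities in (A) and (B) have compact support and finitely many pieces. When they are $C^1$, their gradients are therefore Lipschitz. Fact (D) applies to maps on $Q$ after composing with coordinatewise clipping.

**Part 1.** If $|\Omega|=0$, then $p_G$ has no density and $\mathrm F=\infty$. Otherwise $v\ge|\Omega|>0$ for all $K$. Since $m\le d+1$, the sum in Lemma 3 diverges as $K\to\infty$. Lemma 1(a) then gives $\mathrm F=\infty$.

**Part 2.** For almost all weights, every hidden weight matrix is injective. The leaky ReLU is also injective, so $H$ is injective and piecewise linear. Triangulate $Q$ so that $H$ is affine on each simplex. The images $w_0,\dots,w_m$ of the vertices of any one simplex are then affinely independent.

For any $d+1$ of these points, affine dependence of their images under $A$ is the vanishing of a nonzero polynomial in $A$. So for almost every $A$, fact (A) applies on every simplex. As $m\ge d+2$, the density $p_G$ is a finite mixture of densities with Lipschitz gradient. Lemma 1(f) and (a) finish the proof.

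**Part 3.** Surplus noise coordinates can be ignored, so let $m=d+2$.

*Step 1: truncation.* Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ near the origin, and positive exactly on $(-1,1)^d$. Define the density $\varphi(x)=\chi(x/R)^2q(x)/Z_R$. As $R\to\infty$, we have $Z_R\to1$ and $\varphi\to q$ in $L_1$. Also

$$
\mathrm F(\varphi\|q)=\frac4{Z_RR^2}\int|\nabla\chi(x/R)|^2q(x)\,dx\longrightarrow0 .
$$

It remains to approximate $\varphi$ for fixed $R$.

*Step 2: a spline.* Let $\Xi$ have columns $e_1,\dots,e_d$, $\xi_1=(1,\dots,1)$ and $\xi_2=(1,2,\dots,d)$. Any $d$ of these columns are linearly independent. By (B), the density $M$ of $\Xi U$ has Lipschitz gradient.

The Fourier transform of $M$ is the product over the columns $\xi$ of $\sin(\omega\cdot\xi/2)/(\omega\cdot\xi/2)$. A nonzero $\omega\in2\pi\mathbb Z^d$ is orthogonal to at most $d-1$ columns, so at least three factors vanish there. Poisson summation and the symmetry of $M$ give

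$$
\sum_{k\in\mathbb Z^d}M(x-k)=1,\qquad\sum_{k\in\mathbb Z^d}k\,M(x-k)=x. \tag{2}
$$

For $h>0$, let $W_h=h^d\sum_k\varphi(hk)$, which tends to $1$ as $h\to0$. Define

$$
p_h(x)=W_h^{-1}\sum_k\varphi(hk)\,M(x/h-k).
$$

*Step 3: $p_h$ is generated exactly.* Let $Y$ have density $\varphi(hk)/W_h$ on the cell $hk+h[-\frac12,\frac12]^d$. The cells of positive density form a cube. By (C), $Y$ has the law of $T(z_1,\dots,z_d)$ for a continuous piecewise linear map $T$. Hence $p_h$ is the density of

$$
G(z)=T(z_1,\dots,z_d)+\tfrac h2\,(z_{d+1}\xi_1+z_{d+2}\xi_2).
$$

By (D), this is a ReLU network.

*Step 4: convergence.* Fix $x_0$ and subtract from $\varphi$ its first-order Taylor polynomial at $x_0$. By (2), the spline sum reproduces that polynomial exactly. Only boundedly many $k$ contribute near $x_0$, and for these the remainder at $hk$ is $O(h^2)$. Uniformly in $x_0$, we obtain

$$
W_hp_h=\varphi+O(h^2),\qquad W_h\nabla p_h=\nabla\varphi+O(h),\qquad\nabla^2p_h=O(1)\ \text{a.e.}
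$$

By Lemma 1(f), the functions $|\nabla p_h-p_hS_q|^2/p_h$, set to $0$ where $p_h=0$, are uniformly bounded. They vanish outside an $O(h)$-neighbourhood of $[-R,R]^d$. On the open cube they converge pointwise to $|\nabla\varphi-\varphi S_q|^2/\varphi$. Dominated convergence gives $\mathrm F(p_h\|q)\to\mathrm F(\varphi\|q)$. Also $p_h\to\varphi$ in $L_1$. ∎

## S.3 Proof of Theorem 2

The upper bound needs a generator that compresses almost all of its mass into a small set while keeping the density low at the edge. The next lemma constructs one by repeated folding, arranged so that the jumps created by successive folds cancel. Let

$$
\beta(t)=c_0\big(1-16(t-\tfrac12)^2\big)_+^2 ,
$$

with $c_0$ chosen so that $\int_0^1\beta=1$.

**Lemma 5.** *For $0<\epsilon\le1/2$, put $g=\epsilon+(1-\epsilon)\beta$. There is a map $\Phi:Q\to Q$ with $\mathrm{Lip}(\Phi)\le C(m)\epsilon^{-1/m}$ such that $\Phi(z)$ has density $2^{-m}g(\|x\|_\infty^m)$ on $Q$. Moreover, there are ReLU networks $\Phi_n:Q\to Q$, satisfying a Lipschitz bound of the same form, whose laws converge to that of $\Phi$ in total variation.*

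*Proof.* *Step 1: layers.* Let $T_j=\{t\in[0,1]:g(t)\ge2^j\epsilon\}$. Then $T_0=[0,1]$. For $j\ge1$, the finitely many nonempty $T_j$ are nested intervals centred at $1/2$ and contained in $[1/4,3/4]$.

Put $a_0=\epsilon$ and $a_j=2^{j-1}\epsilon$ for $j\ge1$. Define

$$
g_j=a_j\ \text{ on }T_{j+1},\qquad g_j=g-\sum_{i<j}a_i\ \text{ on }T_j\setminus T_{j+1},\qquad g_j=0\ \text{ elsewhere}.
$$

Then $\sum_jg_j=g$. Since $\sum_{i<j}a_i=2^{j-1}\epsilon$ for $j\ge1$, we have $2^{j-1}\epsilon\le g_j\le2^{j+1}\epsilon$ on $T_j$ for every $j\ge0$.

*Step 2: a path.* We define a continuous path $w(s)$ in stages, starting from $w(0)=0$.

- In stage $0$, it moves from $0$ to $1/2$ at speed $1/g_0(w)$. It then moves to $1$ and back to $1/2$ at speed $2/g_0(w)$.
- In stage $j\ge1$, it moves from $1/2$ to the right end of $T_j$, then to the left end, and back to $1/2$, at speed $2/g_j(w)$.

Stage $j$ has occupation density $g_j$. So the total time is $1$, and $w$ maps the uniform law on $[0,1]$ to the density $g$. During stage $j$ we have $|w'|\le4/(2^j\epsilon)$ and $s\le2^{j+2}\epsilon$. Therefore

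$$
|w'(s)|\le4/\epsilon,\qquad s\,|w'(s)|\le16. \tag{3}
$$

*Step 3: a radial map.* Set $R(t)=w(t^m)^{1/m}$ and $\Phi(z)=R(\|z\|_\infty)\,z/\|z\|_\infty$, with $\Phi(0)=0$. The variable $\|z\|_\infty^m$ is uniform on $[0,1]$ and independent of $z/\|z\|_\infty$. So $\Phi(z)$ has the stated density.

With $s=t^m$, we have $|R'(t)|=|w'(s)|\,(s/w(s))^{1-1/m}$. During the initial move to $1/2$, we have $s\le2\epsilon w$, and so $|R'|\le8\epsilon^{-1/m}$. Afterwards $w\ge1/4$, and (3) gives

$$
|R'|\le4\,|w'|^{1/m}(s|w'|)^{1-1/m}\le C\epsilon^{-1/m}.
$$

Since $R(0)=0$, it follows that $\mathrm{Lip}(\Phi)\le C\epsilon^{-1/m}$.

*Step 4: networks.* Let $\Phi_n$ interpolate $\Phi$ linearly on the standard (Kuhn) triangulation of the grid of mesh $1/n$. It is a ReLU network by (D). Its partial derivatives are difference quotients of $\Phi$, so $\mathrm{Lip}(\Phi_n)\le\sqrt m\,\mathrm{Lip}(\Phi)$.

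Convergence of the laws is a simple case of a general principle (Alexandrova et al., 1999), and we prove it directly. On an open set of full measure, $\Phi$ is $C^1$ with invertible derivative. Up to a null set, this open set is a disjoint union of closed balls $U$, with centres $z_U$, on which $\|D\Phi(z_U)^{-1}D\Phi-\mathrm{Id}\|\le1/4$.

On each $U$, both $\Phi_n\to\Phi$ and $D\Phi_n\to D\Phi$ in $L_\infty$. So $\Phi_n$ is eventually injective on $U$. Each point of $\Phi(\operatorname{int}U)$ eventually lies in $\Phi_n(U)$, and $\Phi_n^{-1}\to\Phi^{-1}$ there. By change of variables, the densities of the images of Lebesgue measure on $U$ converge almost everywhere on $\Phi(U)$. Their total masses agree, so they converge in $L_1$ by Scheffé's lemma. Summing over the balls completes the proof. ∎

We now prove the theorem. All laws involved are supported in the closed ball of radius $L$, so Lemma 1(a) applies with a fixed $\bar S$. Write $\tau=\tau_K$ and $\rho=\rho_K$.

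**Part 1, lower bound.** The sum in Lemma 3 is at least $c\tau$. By Lemmas 3 and 4, every $G\in\mathcal G_L$ satisfies

$$
I_K(p_G)\ge c\max\big\{\tau v^{(d-1)/d},\ v^{-2/d}\big\}. \tag{4}
$$

The geometric mean of the two terms, with weights $\frac2{d+1}$ and $\frac{d-1}{d+1}$, equals $\tau^{2/(d+1)}$. This gives the lower bound.

**Part 1, upper bound.** Let $P$ be the identity if $m=d$, and let $(Pz)_i=(z_i-z_{d+1})/2$ if $m=d+1$. Let $\mu_0$ be the law of $Pz$. We first show that

$$
I_K(\mu_0)\le C\tau_K\qquad(K\ge2). \tag{5}
$$

If $m=d$, apply Lemma 1(c) with $u=2^{-d/2}\min\{1,\sqrt K(1-\|x\|_\infty)_+\}$. Both terms are $O(\sqrt K)$.

If $m=d+1$, the density is (1). Take $u=\big(\sqrt{(1-N)_+}-1/K\big)_+$. The second term in Lemma 1(c) is $O(1)$. The first is at most $C\int_{\{1-N>K^{-2}\}}(1-N)^{-1}\le C\log K$. This proves (5).

Now take $\Phi$ from Lemma 5 with $\epsilon=\rho^m$, and set $G=\kappa\rho\,P\Phi$. For a small constant $\kappa\le1$, this map belongs to $\mathcal G_L$, and so do the networks $\kappa\rho\,P\Phi_n$.

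The law of $P\Phi(z)$ is $\epsilon\mu_0+(1-\epsilon)\mu_1$, where $\mu_1$ is the image under $P$ of the density $2^{-m}\beta(\|x\|_\infty^m)$. That density does not depend on $K$ and is the square of a compactly supported Lipschitz function. So $I(\mu_1)\le C$ by Lemma 1(c) and (d). Lemma 1(b) and (5) give, for large $K$,

$$
I_K(p_G)\le C\rho^{-2}\big(1+\rho^mI_{K\rho^2}(\mu_0)\big)\le C\rho^{-2}\big(1+\rho^{d+1}\tau\big)\le C\rho^{-2}.
$$

By Lemma 1(e), the same bound holds for $\kappa\rho\,P\Phi_n$ when $n$ is large. Since $\rho^{-2}=\tau^{2/(d+1)}$, part 1 follows.

**Part 2.** By part 1 and Lemma 1(a), $I_K(p_K)\le C\rho^{-2}$. Then (4) gives $v^{(d-1)/d}\le C\rho^{d-1}$. As $d\ge2$, we obtain $|\operatorname{supp}p_K|\le v\le C\rho^d$. Thus $q(\operatorname{supp}p_K)\to0$, and $\mathrm{TV}(p_K,q)\to1$.

Take $\ell=c\eta\rho$ with a small constant $c\le1/2$. For large $K$ we have $\ell\ge\delta$, and Lemma 4 gives $p_K(\theta_\ell\le1/2)\le\eta$.

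Choose a maximal $2\ell$-separated subset of $\{\theta_\ell>1/2\}$. The balls of radius $\ell$ around its points are disjoint, and $\Omega_\delta$ fills more than half of each. So the subset has at most $Cv/\ell^d\le C\eta^{-d}$ points. The balls of radius $2\ell\le\rho$ around them cover $\{\theta_\ell>1/2\}$, which has mass at least $1-\eta$.

Along a weakly convergent sequence of the $p_K$, pass to a subsequence on which these boundedly many centres converge. The limit law then gives mass at least $1-\eta$ to a finite set. Since $\eta$ is arbitrary, the limit is purely atomic.

**Part 3.** Theorem 1(3) gives a ReLU network with finite loss. A small multiple of it belongs to $\mathcal G_L$ and still has finite loss, by Lemma 1(a) and (b). So $V<\infty$. Each network in Theorem 1(3) belongs to $\mathcal G_L$ for large $L$, so $V\to0$ as $L\to\infty$.

The inequality $V_K\le V$ is immediate. Finally, a fixed $f\in C_c^1$ is admissible for all large $K$, and its objective is weakly continuous in the law. Its value at a limit point $p$ is therefore at most $V$. Taking the supremum over $f$ gives $\mathrm F(p\|q)\le V$, and so $p$ has a density. ∎

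## S.4 Proof of Theorem 3

We realize the noise as a function on a manifold $\mathcal M$ without boundary.

- For Gaussian noise, $\mathcal M=\mathbb R^m$.
- For spherical noise, $\mathcal M=\mathbb S^m$.
- For uniform noise, $\mathcal M=(\mathbb S^2)^m$ and $z_i$ is the height on the $i$th sphere. By Archimedes' theorem, $z$ is uniform on $Q$.

Let the vector fields $X_i$ be the coordinate derivatives in the first case. In the other two cases, let them be the infinitesimal rotations $x_a\partial_b-x_b\partial_a$, $a<b$, of each sphere. For bounded $C^1$ functions $\phi$ with bounded derivatives,

$$
\mathbb E[X_i\phi]=\mathbb E[s_i\phi], \tag{6}
$$

where $s_i=z_i$ for Gaussian noise and $s_i=0$ otherwise. For functions of $z$, we have $\sum_i(X_i\phi)^2=\nabla\phi^\top a(z)\nabla\phi$. In the three cases, $a(z)$ equals $\mathrm{Id}$, $\mathrm{Id}-zz^\top$ and $\operatorname{diag}(1-z_i^2)$, respectively. It has rank $m$ almost surely.

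Let $J=(X_iG_k)_{k,i}$, $\Gamma=JJ^\top$ and $\sigma=\lambda_{\min}(\Gamma)^{1/2}$.

**Lemma 6.** *If $G$ is a tanh network and $\mathbb E\,\sigma^{-4}<\infty$, then $I(p_G)<\infty$.*

*Proof.* Both $J$ and its derivatives $X_iJ$ are bounded. For $\epsilon>0$, put $P=J^\top(\Gamma+\epsilon)^{-1}$. Then $\|P\|\le\sigma^{-1}$ and $\|PJ\|\le1$. Differentiating gives

$$
X_iP=(X_iJ)^\top(\Gamma+\epsilon)^{-1}-P(X_iJ)P-PJ(X_iJ)^\top(\Gamma+\epsilon)^{-1},
$$

so $\|X_iP\|\le C\sigma^{-2}$ uniformly in $\epsilon$. For $f\in C_c^1$, the chain rule and (6) give

$$
\mathbb E\operatorname{tr}\big(\nabla f(G)\,\Gamma(\Gamma+\epsilon)^{-1}\big)
=\mathbb E\sum_{i,k}P_{ik}\,X_i(f_k\circ G)
=\mathbb E\sum_{i,k}f_k(G)\,(s_iP_{ik}-X_iP_{ik}).
$$

As $\epsilon\to0$, the left side tends to $\mathbb E\,\mathrm{div}f(G)$ by bounded convergence. The right side is at most $C\|f\|_{L_2(p_G)}\big\||s|\sigma^{-1}+\sigma^{-2}\big\|_{L_2}$ in absolute value. The last norm is finite by the Cauchy–Schwarz inequality. Hence $I(p_G)<\infty$. ∎

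**Lemma 7.** *Let $m\le d+3$, and let $G$ be a bounded $C^2$ map on the noise space $\mathcal Z\in\{\mathbb R^m,Q,\mathbb S^m\}$. Suppose that a compact set $\mathcal Z_0$ in the interior of $\mathcal Z$ satisfies*

$$
\min_{\mathcal Z_0}G_d<\inf_{\mathcal Z\setminus\mathcal Z_0}G_d, \tag{7}
$$

*where $G_d$ is the last coordinate of $G$. We allow $\mathcal Z_0=\mathcal Z=\mathbb S^m$, with $\inf\emptyset=\infty$. Then $I(p_G)=\infty$.*

*Proof.* The support $\Omega$ is the closure of $G(\mathcal Z)$. Choose $t$ strictly between the two sides of (7), and let $\Omega'=\Omega\cap\{x_d<t\}$. This set has positive $p_G$-mass. If $|\Omega'|=0$, then $p_G$ has no density and we are done.

Otherwise, the projection of $\Omega'$ along $e_d$ has positive $(d-1)$-dimensional measure. For each small $r$, choose at least $cr^{1-d}$ points of this projection that are $8r$-separated. Above each one, start at a point of $\Omega'$ and move in direction $-e_d$ until reaching a point $y$ at distance $2r$ from $\Omega$.

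Let $x\in\Omega$ be nearest to $y$. Then $x\in\partial\Omega$ and $x_d<t+2r$. For small $r$, condition (7) and compactness give $x=G(z)$ with $z\in\mathcal Z_0$. The differential of $G$ at $z$ has rank $k\le d-1$, since otherwise $x$ would be an interior point of $\Omega$.

Work in normal coordinates at $z$. Split a displacement as $u_0+u_1$, with $u_0$ in the kernel of the differential and $u_1$ orthogonal to it. By Taylor's formula, $G$ maps the set $\{|u_0|\le c\sqrt r,\ |u_1|\le cr\}$ into $B(x,r)$. The constants are uniform over $\mathcal Z_0$. Since $m+k\le2d+2$,

$$
p_G(B(y,3r))\ge p_G(B(x,r))\ge c\,r^{k+(m-k)/2}\ge c\,r^{d+1}.
$$

Thus every sufficiently small dyadic scale contributes at least $c\,r^{-2}r^{1-d}r^{d+1}=c$ in Lemma 2. Letting $K\to\infty$ gives $I(p_G)=\infty$. ∎

We now prove the theorem. By Lemma 1(a), it suffices to consider $I$.

**Part 1.** Fix hidden weights for which every hidden weight matrix is injective. This holds almost everywhere. The first-layer pre-activations grow at most linearly in $z$, the later ones are bounded, and $\tanh'(t)\ge e^{-2|t|}$. So the smallest singular value of $DH(z)$ is at least $ce^{-C|z|}$.

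The matrix $T(z)=a(z)^{1/2}DH(z)^\top$ thus has rank $m$ almost surely, and $TT^\top\succeq ce^{-C|z|}a(z)$. Let $\Delta(z)$ be the product of its nonzero singular values. For Gaussian and spherical noise, $\Delta^{-1}\le Ce^{C|z|}$. For uniform noise, $\Delta^{-1}\le C\prod_i(1-z_i^2)^{-1/2}$. In every case $\mathbb E\,\Delta^{-1}<\infty$.

Draw the output matrix $A$ uniformly from a centred Frobenius ball of any fixed radius. For a unit vector $u\in\mathbb R^d$, we have $|J^\top u|=|TA^\top u|$. The orthogonal projection of $A^\top u$ onto any $m$-dimensional subspace has a bounded density. The bound does not depend on $u$ or on the subspace. Hence, for fixed $z$,

$$
\mathbb P_A\big(|J^\top u|\le t\big)\le C\,t^m/\Delta(z).
$$

For $t\le1$, take a $t$-net of the unit sphere of $\mathbb R^d$ with at most $Ct^{1-d}$ points. Since $\|J\|\le C$, the event $\sigma\le t$ forces $|J^\top u|\le Ct$ at some net point $u$. Taking a union bound and averaging over $z$, we get

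$$
\mathbb P_{A,z}(\sigma\le t)\le C\,t^{m-d+1}\le C\,t^5 .
$$

Therefore $\mathbb E_{A,z}\,\sigma^{-4}<\infty$. By Fubini's theorem, Lemma 6 applies for almost every $A$ in the ball. The radius was arbitrary, so part 1 follows.

**Part 2.** For spherical noise, apply Lemma 7 with $\mathcal Z_0=\mathbb S^m$.

For the other two kinds of noise, take $\mathcal Z_0=[-\frac23,\frac23]^m$. Use $2m$ first-layer neurons to form

$$
y(z)=\sum_{j=1}^m\Big[\tanh\big(\gamma(3z_j+1)\big)-\tanh\big(\gamma(3z_j-1)\big)\Big],
$$

with $\gamma$ large. Each bracket is at most $2$.

Let $z\notin\mathcal Z_0$, and choose $j$ with $|z_j|=\|z\|_\infty$. The two numbers $3z_j\pm1$ have the same sign, and both have modulus at least $\frac35(1+\|z\|_\infty)$. After any sufficiently small change of the first-layer weights, the two pre-activations still have the same sign and modulus at least $\gamma/2$, uniformly in such $z$. The $j$th bracket is then at most $1/2$. So, on an open set of first-layer weights,

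$$
y\le2m-\tfrac32\ \text{ outside }\mathcal Z_0,\qquad y(0)\ge2m-\tfrac12 .
$$

Pass $y$ through one neuron of each later layer, so that $G_d$ is a strictly decreasing function of $y$. Then (7) holds with a fixed positive gap. The later layers act on the compact set $[-1,1]^{N_1}$, so small changes of their weights change $G_d$ uniformly little. Thus (7) holds on a nonempty open set of weights, and Lemma 7 completes the proof. ∎
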